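# Change-Point Detection and Support Recovery for Weakly Separable Functional Data under Arbitrary Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annual curves recorded over a network of sites can appear to change in mean when the noise is merely persistent. Stationarity alone cannot tell the two apart. We ask whether weak separability can. The errors are assumed only to have mutually independent, strictly stationary score sequences in some unknown temporal basis, with no mixing or moment conditions. We construct tests whose level holds over this whole class in finite samples, and we determine, up to constants, the smallest level at which any test can detect a given change in Gaussian noise. For $n$ years and a change whose loadings on the principal components have sizes $\delta_1\ge\dots\ge\delta_R$, this level is $\prod_{u=2}^R\min\{1,(1+\delta_u^{-2})/n\}$. The largest loading contributes nothing, and consistent detection is possible exactly when $\sqrt n\,\delta_2\to\infty$. We also recover the changed sites, with finite-sample control of the false discovery rate over the same class.

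## 1. Introduction

### 1.1. Motivation and Background

Environmental records often consist of one curve per year at each of many stations. Song, Liang and Zou (2025) analyze such data through the model

$$
X_i(\mathbf s_j;t)=\mu(\mathbf s_j;t)+\Delta(\mathbf s_j;t)\,\mathbb I(i>\tau^*)+\varepsilon_i(\mathbf s_j;t),\qquad i\le n,\ j\le p,\ t\in\mathcal T. \tag{1}
$$

They first test whether $\Delta=0$. They then estimate the support $\mathcal A=\{j:\Delta(\mathbf s_j;\cdot)\ne0\}$ while controlling the false discovery rate (FDR).

Their errors are independent across years. They are also *weakly separable* (Liang et al., 2023): the score fields on different functional principal components (FPCs) are uncorrelated. Weak separability serves to reduce dimension, while independence of the years distinguishes a change from noise. The latter assumption is delicate for climate records, where slow stationary fluctuations can resemble regime shifts (Rudnick and Davis, 2003).

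This suggests a question. *Can weak separability replace independence between years, and if so, for which changes?*

We read weak separability as independence of the score sequences. For Gaussian errors this is the same as uncorrelatedness at all lags. Proposition 3.4 shows that, for general errors, uncorrelatedness alone is not enough.

### 1.2. Challenges and Connections to Existing Works

The first challenge is that a stationary sequence can imitate a mean shift. Regime switching and long memory are easily confused (Diebold and Inoue, 2001), and one cannot consistently decide whether two stationary ergodic samples have the same law (Ryabko, 2010). Existing tests therefore restrict the serial dependence. Berkes et al. (2006) separate a change from specified forms of long memory. Aue, Rice and Sönmez (2018), Li, Li and Shang (2024) and Kirch, Ranošová and Wendler (2026) treat weakly dependent functional data.

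The second challenge is that the independent components are not observed. The closest earlier idea is the shift test of Harris (2020), which tests the independence of two *given* series under stationarity alone. Our Lemma A.1 rests on his counting argument. In our problem the basis is unknown, it has infinitely many elements, and the null hypothesis guarantees no rate for estimating it. We handle this by adapting the color-coding device of Alon, Yuster and Zwick (1995). In a different setting, Aston and Kirch (2014) observed that a change is hard to detect when it is proportional to a common noise factor.

The third challenge is to identify the changed sites after a date has been selected from the same data. Peng et al. (2026) obtain finite-sample guarantees by permutation, which requires exchangeability. Bücher and Decker (2026) control the familywise error for functional panels under polynomial $\beta$-mixing and exponential tails. They need no separability, so neither their error class nor ours contains the other.

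### 1.3. Our Contributions

- We give change-point tests that are valid in finite samples under arbitrary stationary serial dependence and arbitrary spatial dependence within each score sequence (Theorem 3.1). They estimate neither FPCs nor long-run variances.
- We find the smallest level at which a given change can be detected, with matching upper and lower bounds (Theorem 3.3). For a fixed change that loads on exactly $k$ components, it is of order $n^{-(k-1)}$.
- We give a support recovery procedure that controls the FDR over the same class and keeps the $n^{-1/2}$ rate at each site (Theorem 4.1).

The results are theoretical. The constants are not optimized, and they are too large for records of a few decades.

### 1.4. Organization

Section 2 describes the model. Section 3 treats detection and Section 4 treats support recovery. The appendices contain the lemmas and all proofs.

### 1.5. Notations

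We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\|\cdot\|_{\mathcal T}$ for the norm of $L^2(\mathcal T)$. A collection $A$ of $p$ curves is viewed as the linear map $A\psi=(\langle A(\mathbf s_j;\cdot),\psi\rangle)_{j\le p}$ from $L^2(\mathcal T)$ to $\mathbb R^p$. For every orthonormal basis $\{\psi_r\}$,

$$
\|A\|^2:=\sum_j\|A(\mathbf s_j;\cdot)\|_{\mathcal T}^2=\sum_r|A\psi_r|^2 .
$$

The letters $P,Q$ denote orthogonal projections on $L^2(\mathcal T)$, so that $AP$ projects each curve. Tensors carry the Hilbert–Schmidt norm. The block $\Gamma[P,Q]$ of a tensor $\Gamma$ is defined by extending $(A\otimes B)[P,Q]=AP\otimes BQ$ linearly and continuously. Its squared norm is additive over orthogonal decompositions of $P$ and of $Q$. We set $0/0=0$.

## 2. The change-point model with dependent years

Fix $\kappa\in(0,1/5]$ and suppose $\kappa n\ge12$. The date $\tau^*$ belongs to

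$$
\mathcal J=\{\tau\in\mathbb Z:\kappa n\le\tau\le(1-\kappa)n\},
$$

and $|\mathcal J|\ge n/2$.

### 2.1. Weak separability across years

**Definition 1.** The law of $(\varepsilon_i)_{i\in\mathbb Z}$ belongs to $\mathcal W$ if, for some orthonormal basis $\{\psi_r\}$ of $L^2(\mathcal T)$, the $\mathbb R^p$-valued sequences $(\varepsilon_i\psi_r)_{i\in\mathbb Z}$, $r\ge1$, are mutually independent and each is strictly stationary.

The scores may have long memory, regime switches or infinite means. They need not be ergodic. The *size* of a possibly randomized test is its supremum rejection probability when $\Delta=0$, taken over all $\mu$ and all error laws in $\mathcal W$.

### 2.2. The benchmark for power

We measure optimality at the Gaussian version of the model of Song, Liang and Zou.

**Assumption 2.1.** The $\varepsilon_i$ are i.i.d., centered, Gaussian and weakly separable, with FPCs $\psi_r$ and score covariances $\Sigma_r=\operatorname{cov}(\varepsilon_i\psi_r)$. For some $R\ge2$, the matrices $\Sigma_1,\dots,\Sigma_R$ are positive definite. The eigenvalues $\lambda_r=\operatorname{tr}(\Sigma_r)/p$ satisfy $\lambda_1>\dots>\lambda_R>\lambda_{R+1}\ge\lambda_{R+2}\ge\cdots$.

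**Assumption 2.2.** The curves of $\Delta$ lie in the span of $\psi_1,\dots,\psi_R$, and $\|\Delta\|\le M$.

Let $\delta_1\ge\dots\ge\delta_R$ be the ordered values of $|\Delta\psi_1|,\dots,|\Delta\psi_R|$. The *power* of a test at $\Delta$ is its smallest rejection probability over $\tau^*\in\mathcal J$, under Assumption 2.1 with $\mu=0$. Our own tests are invariant to $\mu$. For $\beta\in(0,1)$, define

$$
\alpha_n^*(\Delta,\beta)=\inf\{\text{size of }\phi:\ \phi\text{ has power at least }\beta\text{ at }\Delta\}.
$$

The competing tests may depend on $\Delta$ and on the benchmark error law.

## 3. Change-point detection based on coincidences

An independent stationary component can jump by chance. It is unlikely, however, to jump at the same date as another component, or to be much more strongly associated with it at lag zero than at other lags. Our test rejects when every possible basis would require such coincidences.

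### 3.1. Test statistics and null bound

The first ingredient measures how sharply a jump is dated. For an integer $1\le L\le\kappa n/2$, take the moving-sum contrast (Eichinger and Kirch, 2018)

$$
D(i)=D_L(i)=\frac1L\Big(\sum_{t=i+1}^{i+L}X_t-\sum_{t=i-L+1}^{i}X_t\Big).
$$

The change contributes the triangle $(1-|i-\tau^*|/L)_+\Delta$ to $D(i)$. For $\tau\in\mathcal J$ and an integer $0\le w\le L/2$, measure the departure from a triangle at $\tau$ by

$$
\rho_\tau(w)=\max_{w<|m|\le L}\frac L{|m|}\Big\|D(\tau+m)-\Big(1-\frac{|m|}L\Big)D(\tau)\Big\|.
$$

The second ingredient compares lag zero with other lags. Put $N=\lfloor\kappa n/6\rfloor$ and $U_t=(X_{2t}-X_{2t-1})/\sqrt2$ for $1\le t\le3N$. These differences precede the change. Define

$$
\Gamma_l=\frac1N\sum_{t=N+1}^{2N}U_t\otimes U_{t+l}\quad(|l|\le N),\qquad b^2=\frac1{2N}\sum_{0<|l|\le N}\|\Gamma_l\|^2 .
$$

Choose an order $k\ge2$ and resolutions $0<x_2\le\dots\le x_k\le1$. For $u=2,\dots,k$, set $w_u=\lfloor x_uL/2\rfloor$ and

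$$
T_u(\tau)=\inf_{\operatorname{rank}P<u}\max\Big\{\|D(\tau)(I-P)\|-4k\rho_\tau(w_u),\ \ \|\Gamma_0[P,I-P]\|-\frac{4kb}{\sqrt{x_u}}\Big\}. \tag{2}
$$

The infimum includes $P=0$. A date $\tau\in\mathcal J$ is *flagged* if $T_u(\tau)>0$ for all $u=2,\dots,k$. A flag is *false* if $\Delta=0$ or $|\tau-\tau^*|\ge2L$.

**Theorem 3.1.** *For every error law in $\mathcal W$ and all $\mu$, $\Delta$ and $\tau^*\in\mathcal J$, the probability of at least one false flag is at most*

$$
\alpha_k(L,x)=4k^k\,\frac nL\prod_{u=2}^k\Big(6x_u+\frac2L+\frac1N\Big). \tag{3}
$$

In particular, rejecting when some date is flagged gives a test of size at most $\alpha_k(L,x)$. The bound involves neither $p$ nor the number of components.

### 3.2. The proposed change-detection procedure

**Algorithm 1** (Detection at level $\alpha$).

1. Set $k=2$ and $L=\lfloor\kappa n/2\rfloor$.
2. Take the largest $x_2\in(0,1]$ with $\alpha_2(L,x)\le\alpha$. If there is none, do not reject.
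3. Reject if $T_2(\tau)>0$ for some $\tau\in\mathcal J$.

The next bound applies to every order $k$. It requires neither Gaussianity nor eigen-gaps.

**Theorem 3.2.** *Let the $\varepsilon_i$ be i.i.d. and centered, with $v=\mathbb E\|\varepsilon_1\|^2\in(0,\infty)$, $\mathbb E\|\varepsilon_1\|^4\le Kv^2$ and $\mathcal C=\mathbb E(\varepsilon_1\otimes\varepsilon_1)$. Put*

$$
d_u=\inf_{\operatorname{rank}P<u}\max\Big\{\frac{\|\Delta(I-P)\|}{\sqrt v},\ \frac{\|\mathcal C[P,I-P]\|}{v}\Big\}.
$$

*There is an absolute constant $C_0$ such that*

$$
\Pr(\tau^*\text{ is not flagged})\le C_0Kk^2\Big(\frac1L+\frac1N\Big)\sum_{u=2}^k\frac1{x_ud_u^2}.
$$

**Remark 1.** The minimization in (2) is not convex, but any lower bound for $T_u$ gives a valid test. Dropping the second entry of the maximum reduces the computation to a singular value decomposition of $D(\tau)$. This suffices for changes that are not a product of a spatial and a temporal function, since $\|\Delta(I-P)\|$ is at least the $u$th singular value of $\Delta$. The second entry detects product changes whose temporal shape is not an FPC.

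### 3.3. Theoretical optimality

**Theorem 3.3.** *Under Assumptions 2.1–2.2, there are constants $c,C>0$, depending only on $\beta,\kappa,R,M$ and the benchmark error law, such that for all $n$ and $\Delta$,*

$$
c\,\Pi_n(\Delta)\le\alpha_n^*(\Delta,\beta)\le C\,\Pi_n(\Delta),\qquad \Pi_n(\Delta)=\prod_{u=2}^R\min\Big\{1,\frac{1+\delta_u^{-2}}n\Big\}. \tag{4}
$$

*A factor with $\delta_u=0$ equals one. Moreover, every test of size at most $\alpha$ has power at most*

$$
4\alpha+C\sqrt n\,\delta_2. \tag{5}
$$

To interpret (4), note that a jump of size $\delta_u$ can be dated to within about $1+\delta_u^{-2}$ years. One component can always be explained as a stationary regime switch. The $u$th factor is the chance that a further independent switch falls close enough to that one to look simultaneous.

With independent Gaussian years, the attainable level for a fixed change decays exponentially in $n$. Here it decays polynomially, and the exponent counts the loaded components beyond the first.

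**Corollary 3.1.** *Fix the benchmark error law, and let $\Delta_n$ satisfy Assumption 2.2. Tests of size at most $\alpha$ with power tending to one exist for every $\alpha\in(0,1)$ if and only if $\sqrt n\,\delta_2(\Delta_n)\to\infty$. In that case Algorithm 1 provides them.*

With independent years the corresponding condition is $\sqrt n\,\delta_1\to\infty$. Arbitrary serial dependence therefore costs exactly one principal component.

The independence in Definition 1 cannot be weakened to uncorrelatedness.

**Proposition 3.4.** *Suppose that a test has level $\alpha$ for all strictly stationary, square-integrable errors whose score sequences are mutually uncorrelated at all lags. Under Assumptions 2.1–2.2, its power is at most $4\alpha$ at every $\Delta$.*

**Remark 2.** The lower bounds use Gaussian noise plus periodic regime switches. They persist if $\mathcal W$ is restricted to geometrically mixing laws with an unspecified rate (Appendix B.3). We make no optimality claim for the smaller class of Gaussian null laws.

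## 4. Support recovery based on time shifts

At a known date, stationarity suffices to test a single site, because its contrast can be compared with the contrasts at other dates. We use the flags to account for the unknown date.

### 4.1. Construction of ranking statistics and FDR thresholding

Let $L_a=\lfloor2^{-a}\kappa n\rfloor$, where $a\ge1$ ranges over the integers with $L_a\ge1$. Write $F_{j,a}(i)=\|D_{L_a}(i)(\mathbf s_j;\cdot)\|_{\mathcal T}^2$. For $t\in\mathcal J$, define

$$
e_j(t)=\sum_a\frac1{a(a+1)}\cdot\frac{(L_1+1)F_{j,a}(t)}{\sum_{|i-t|\le L_1}F_{j,a}(i)}.
$$

**Algorithm 2** (Support recovery at level $\alpha$).

1. For each $a$, take $k=2$, $L=L_a$ and $x_2=4^{-a}\kappa\alpha/200$. Retain the scale $a$ if $\alpha_2(L_a,x)\le2^{-a-1}\alpha$.
2. Let $\mathcal F$ be the set of pairs $(\tau,a)$ such that $\tau$ is flagged at the retained scale $a$.
3. If $\mathcal F$ is empty, set $\hat e_j=0$. Otherwise set
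$$
\hat e_j=\max_{(\tau,a)\in\mathcal F}\ \min_{t\in\mathcal J,\ |t-\tau|<2L_a}e_j(t).
$$
4. Let $\hat q$ be the largest $q\ge1$ such that at least $q$ sites have $\hat e_j\ge2p/(\alpha q)$. Output $\mathcal M=\{j:\hat e_j\ge2p/(\alpha\hat q)\}$, or the empty set if there is no such $q$.

Step 4 is the e-BH rule of Wang and Ramdas (2022) at level $\alpha/2$.

### 4.2. Theoretical property

**Theorem 4.1.** *(a) For every error law in $\mathcal W$ and all $p$, $\mu$, $\Delta$ and $\tau^*\in\mathcal J$,*

$$
\mathrm{FDR}=\mathbb E\,\frac{|\mathcal M\setminus\mathcal A|}{|\mathcal M|\vee1}\le\alpha.
$$

*(b) Let $n\to\infty$, with $p$ allowed to vary, under the conditions of Theorem 3.2 with $K$ bounded. Suppose that*

$$
\sqrt n\,d_2\to\infty,\qquad\min_{j\in\mathcal A}\frac{n\|\Delta(\mathbf s_j;\cdot)\|_{\mathcal T}^2}{\mathbb E\|\varepsilon_1(\mathbf s_j;\cdot)\|_{\mathcal T}^2}\to\infty,\qquad\liminf\frac{|\mathcal A|}p>0.
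$$

*Then $\mathbb E(|\mathcal M\cap\mathcal A|/|\mathcal A|)\to1$.*

The first condition cannot be omitted. When $\Delta=0$, the FDR is the probability of making any discovery. Hence, under Assumptions 2.1–2.2, the bound (5) also limits the expected proportion of changed sites found by any procedure satisfying (a), at the least favorable date.

## Appendix A. Main Lemmas

Call $z$ an *$m$-peak* of a real sequence if it is the smallest maximizer of that sequence on $[z-m,z+m]$. We write $D^\varepsilon$ for the contrast $D$ computed from the errors.

**Lemma A.1.** *Let $(F_i)_{i\in\mathbb Z}$ be strictly stationary and let $m\ge0$ be an integer.*

*(a) Each $z$ is an $m$-peak with probability at most $1/(m+1)$.*

*(b) If $F_i\ge0$, then $\mathbb E\{F_0/\sum_{|i|\le m}F_i\}\le1/(m+1)$.*

**Lemma A.2.** *If $\|D(\tau)Q\|>\rho_\tau(w)$, then $i\mapsto\|D(i)Q\|$ has an $\lfloor L/2\rfloor$-peak within distance $w$ of $\tau$. The window defining this peak lies in $[\tau-L,\tau+L]$.*

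**Lemma A.3.** *Let $f_1,\dots,f_k$ be nonnegative functions on $\mathbb N$ with finite positive sums $t_1,\dots,t_k$. Suppose that $f_u$ attains its maximum at $r_u$ and that $r_1,\dots,r_k$ are distinct. Color the elements of $\mathbb N$ independently and uniformly with colors $1,\dots,k$. With probability at least $1/(2k^k)$, for every $u$,*

$$
r_u\text{ has color }u\qquad\text{and}\qquad\sum_{r\text{ of color }u}f_u(r)\ge\frac{t_u}{16k^2}.
$$

**Lemma A.4.** *Under the conditions of Theorem 3.2,*

$$
\mathbb E\|D^\varepsilon(\tau^*)\|^2=\frac{2v}L,\quad\mathbb E\rho_{\tau^*}(w)^2\le\frac{18^2v}{w+1},\quad\mathbb Eb^2=\frac{v^2}N,\quad\mathbb E\|\Gamma_0-\mathcal C\|^2\le\frac{4Kv^2}N.
$$

**Lemma A.5.** *Under Assumptions 2.1–2.2, the gap $g=\inf\{\|\Sigma_r-\Sigma_{r'}\|_F:r\le R,\ r'\ne r\}$ is positive, and*

$$
d_u\ge\frac{\delta_u}{\sqrt v+Mv\sqrt R/g},\qquad u=2,\dots,R.
$$

## Appendix B. Technical Details

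### B.1. Proof of Theorem 3.1

Let $\{\psi_r\}$ be a basis as in Definition 1. The variables $U_t$ and $\Gamma_l$ depend only on the errors. We extend them to all integer indices using the errors. In this proof, "peak" means $\lfloor L/2\rfloor$-peak.

*Step 1: a fixed coloring.* Color the basis with $k$ colors. Let $Q_u$ project onto the closed span of color $u$, and put $Q_{<u}=Q_1+\dots+Q_{u-1}$. The sequences $(\varepsilon_iQ_u)_i$, $u\le k$, are independent and strictly stationary. Set

$$
G_i^{(u)}=\|D^\varepsilon(i)Q_u\|,\qquad F_l^{(u)}=\|\Gamma_l[Q_{<u},Q_u]\|^2 .
$$

Let $E_1(z)$ be the event that $z$ is a peak of $G^{(1)}$. For $u\ge2$, let $E_u(z)$ be the event that at least one of the following holds:

$$
G^{(u)}\text{ has a peak in }[z-2w_u,z+2w_u], \tag{6}
$$

$$
\sum_{0<|l|\le N}F_l^{(u)}<2Nx_uF_0^{(u)}. \tag{7}
$$

Lemma A.1(a) gives $\Pr\{E_1(z)\}\le2/L$.

Now condition on $(\varepsilon_iQ_{<u})_i$, which determines $E_1(z),\dots,E_{u-1}(z)$. Both $G^{(u)}$ and $F^{(u)}$ are conditionally stationary. For $F^{(u)}$ this holds because

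$$
F_l^{(u)}=\Big\|\frac1N\sum_{t=N+1}^{2N}U_tQ_{<u}\otimes U_{t+l}Q_u\Big\|^2
$$

is then a fixed function of the $l$th shift of $(U_tQ_u)_t$.

By Lemma A.1(a), the conditional probability of (6) is at most $2(4w_u+1)/L\le4x_u+2/L$. On (7) we have $F_0^{(u)}/\sum_{|l|\le N}F_l^{(u)}>1/(1+2Nx_u)$. By Lemma A.1(b) and Markov's inequality, its conditional probability is at most $(1+2Nx_u)/(N+1)\le2x_u+1/N$.

Thus, for every coloring, the event $E=\bigcup_{z=1}^n\bigcap_{u=1}^kE_u(z)$ satisfies

$$
\Pr(E)\le\frac{2n}L\prod_{u=2}^k\Big(6x_u+\frac2L+\frac1N\Big). \tag{8}
$$

*Step 2: a false flag forces $E$ for many colorings.* Fix a realization of the errors with a false flag at $\tau$. Then $D=D^\varepsilon$ on $[\tau-L,\tau+L]$. We construct functions to which Lemma A.3 applies.

Take $P=0$ in $T_2(\tau)>0$. The second entry of the maximum is then nonpositive, so $\|D(\tau)\|>4k\rho_\tau(w_2)$. Put $f_1(r)=|D(\tau)\psi_r|^2$ and let $r_1$ maximize it. Its sum satisfies $t_1>16k^2\rho_\tau(w_2)^2$.

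Suppose $r_1,\dots,r_{u-1}$ have been chosen. Let $P_u$ project onto the span of the corresponding basis functions, and set $f_u=0$ at these indices. Since $T_u(\tau)>0$, one of the two entries in (2) is positive at $P=P_u$. Define $f_u$ at the other indices as follows.

- *Case 1: the first entry is positive.* Set $f_u(r)=|D(\tau)\psi_r|^2$. Then $t_u=\|D(\tau)(I-P_u)\|^2>16k^2\rho_\tau(w_u)^2$.
- *Case 2: otherwise.* Set $f_u(r)=\|\Gamma_0[P_u,\pi_r]\|^2$, where $\pi_r$ projects onto $\psi_r$. Then $t_u=\|\Gamma_0[P_u,I-P_u]\|^2>16k^2b^2/x_u$.

Let $r_u$ maximize $f_u$. It differs from the earlier indices because $t_u>0$.

Consider any coloring with the properties in Lemma A.3. It gives $\|D(\tau)Q_1\|>\rho_\tau(w_2)$. By Lemma A.2, $E_1(z)$ holds for some $z$ with $|z-\tau|\le w_2$.

In Case 1 we likewise have $\|D(\tau)Q_u\|>\rho_\tau(w_u)$. So $G^{(u)}$ has a peak within $w_u$ of $\tau$, and hence within $w_u+w_2\le2w_u$ of $z$. This is (6).

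In Case 2, the range of $P_u$ lies in that of $Q_{<u}$. Therefore

$$
F_0^{(u)}\ge\|\Gamma_0[P_u,Q_u]\|^2=\sum_{r\text{ of color }u}f_u(r)>\frac{b^2}{x_u}\ge\frac1{2Nx_u}\sum_{0<|l|\le N}F_l^{(u)},
$$

which is (7). Thus $E$ occurs for every such coloring.

*Step 3: averaging.* Draw the coloring at random, independently of the errors. By Step 2 and Lemma A.3, the joint probability of $E$ is at least $\Pr(\text{some false flag})/(2k^k)$. By Fubini's theorem it is at most the right side of (8). This proves (3). ∎

### B.2. Proof of Theorem 3.2

We have $D(\tau^*)=\Delta+D^\varepsilon(\tau^*)$. Put

$$
Y_u=\|D^\varepsilon(\tau^*)\|+4k\rho_{\tau^*}(w_u),\qquad Y_u'=\|\Gamma_0-\mathcal C\|+4kb/\sqrt{x_u}.
$$

Each $P$ of rank less than $u$ satisfies $\|\Delta(I-P)\|\ge\sqrt v\,d_u$ or $\|\mathcal C[P,I-P]\|\ge vd_u$. The triangle inequality gives

$$
T_u(\tau^*)\ge\min\{\sqrt v\,d_u-Y_u,\ vd_u-Y_u'\}.
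$$

Since $w_u+1\ge x_uL/2$, $x_u\le1$ and $K\ge1$, Lemma A.4 yields an absolute constant $C_0$ with

$$
\mathbb EY_u^2\le\frac{C_0Kk^2v}{x_uL},\qquad\mathbb E(Y_u')^2\le\frac{C_0Kk^2v^2}{x_uN}.
$$

Apply Markov's inequality and sum over $u$. ∎

### B.3. Proof of Theorem 3.3

*Upper bound.* Take $L=\lfloor\kappa n/2\rfloor$, so that $L$ and $N$ are of order $n$. Set $x_u=\Lambda/(n\delta_u^2)$ for a constant $\Lambda\ge1$. Let $k$ be the largest $u\in\{2,\dots,R\}$ with $x_u\le1$, and reject if some date is flagged. If there is no such $u$, put $k=1$ and always reject.

Gaussian errors satisfy the moment condition of Theorem 3.2 with $K=3$. By that theorem and Lemma A.5, the test fails to reject with probability at most $C/\Lambda$, uniformly in $\tau^*$. Choose $\Lambda$ to make this at most $1-\beta$.

By Theorem 3.1, the size is at most $C\prod_{u=2}^k\{(1+\delta_u^{-2})/n\}$. Each of these factors is at most 2, and so at most twice the corresponding factor of $\Pi_n(\Delta)$. Each factor of $\Pi_n(\Delta)$ with $u>k$ is at least $1/\Lambda$. The upper bound follows.

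*Lower bound.* Relabel the first $R$ components so that $\Delta_u=\Delta\psi_u$ has norm $\delta_u$. Let $c_1$ be the smallest eigenvalue among $\Sigma_1,\dots,\Sigma_R$, and put

$$
h_u=\Delta_u^{\mathsf T}\Sigma_u^{-1}\Delta_u\le\delta_u^2/c_1 .
$$

For $\mathbf t\in\{0,\dots,n\}^R$, let $\mathbb Q_{\mathbf t}$ be the law of

$$
X_i=\varepsilon_i+\sum_{u=1}^R\mathbb I(i>t_u)\,\Delta_u\psi_u(\cdot),\qquad i\le n,
$$

with the benchmark errors. The alternative with date $\tau$ is $\mathbb Q_{(\tau,\dots,\tau)}$. Its Kullback–Leibler divergence from $\mathbb Q_{\mathbf t}$ is $\frac12\sum_u|t_u-\tau|h_u$. Pinsker's inequality gives

$$
\operatorname{TV}\big(\mathbb Q_{\mathbf t},\mathbb Q_{(\tau,\dots,\tau)}\big)\le\frac12\Big(\sum_u|t_u-\tau|h_u\Big)^{1/2}. \tag{9}
$$

Let $V$ be uniform on $\{0,\dots,2n-1\}$, and define the square wave

$$
Z_i=\mathbb I\{(i+V)\bmod2n\ \ge n\}.
$$

This sequence is strictly stationary. For each $t\in\{0,\dots,n\}$, the phase $V\equiv n-1-t \pmod{2n}$ gives $Z_i=\mathbb I(i>t)$ for $1\le i\le n$. That phase has probability $1/(2n)$.

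Put $m_u=\lfloor\beta^2/(Rh_u)\rfloor$, with $m_u=\infty$ if $h_u=0$. Let $\mathcal U=\{u\in\{2,\dots,R\}:m_u<n\}$. Take independent square waves $Z^{(u)}$, independent also of $\varepsilon$. The error sequence

$$
\varepsilon_i+\sum_{u\in\{1\}\cup\mathcal U}Z_i^{(u)}\Delta_u\psi_u(\cdot)
$$

has its law in $\mathcal W$. Its first $n$ terms follow a mixture. This mixture gives weight $(2n)^{-1-|\mathcal U|}$ to each $\mathbb Q_{\mathbf t}$ whose coordinates outside $\{1\}\cup\mathcal U$ equal $n$.

Retain those $\mathbf t$ with $t_1\in\mathcal J$ and $|t_u-t_1|\le m_u$ for $u\in\mathcal U$. There are at least $|\mathcal J|\prod_{u\in\mathcal U}(m_u+1)$ of them. For the remaining $u\ge2$ we also have $|t_u-t_1|\le n\le m_u$. So the right side of (9), with $\tau=t_1$, is at most $\beta/2$.

A test with power at least $\beta$ therefore rejects with probability at least $\beta/2$ under each retained law. Its size is at least

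$$
\frac\beta2\cdot\frac{|\mathcal J|}{2n}\prod_{u\in\mathcal U}\frac{m_u+1}{2n}.
$$

With $c_2=\frac12\min\{1,c_1\beta^2/R\}$, we have

$$
m_u+1\ge\max\Big\{1,\frac{c_1\beta^2}{R\delta_u^2}\Big\}\ge c_2(1+\delta_u^{-2}).
$$

Hence the size is at least $(\beta/8)(c_2/2)^{R-1}\Pi_n(\Delta)$, which proves (4).

For (5), use a square wave in the first component only. The same argument gives

$$
\alpha\ge\frac{|\mathcal J|}{2n}\Big\{\text{power}-\frac12\Big(n\sum_{u\ge2}h_u\Big)^{1/2}\Big\}.
$$

Now use $|\mathcal J|\ge n/2$ and $\sum_{u\ge2}h_u\le R\delta_2^2/c_1$. ∎

To justify Remark 2, let each wave's phase pause with probability $\eta$ at every step. The phase becomes an irreducible aperiodic finite Markov chain with uniform stationary law, and so is geometrically mixing. The law of the sample changes by at most $Rn\eta$ in total variation. Let $\eta\downarrow0$.

### B.4. Proof of Corollary 3.1

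In Algorithm 1, $x_2\to\kappa\alpha/192>0$. If $\sqrt n\,\delta_2\to\infty$, its power tends to one by Theorem 3.2 and Lemma A.5.

Otherwise $\sqrt n\,\delta_2$ is bounded along a subsequence. Along that subsequence $\Pi_n(\Delta_n)$ is bounded away from zero. By (4), no test of sufficiently small fixed size has power $1/2$ or more there. ∎

### B.5. Proof of Proposition 3.4

We use a rare-event perturbation in the manner of Bahadur and Savage (1956). Identify $\Delta$ with its coefficient vector in $\mathbb R^{pR}$, and fix $\eta\in(0,1)$. Let $Y=\Delta$ with probability $1-\eta$. Otherwise draw $Y$ from

$$
N\Big(-\frac{1-\eta}\eta\Delta,\ \ \lambda I-\frac{1-\eta}{\eta^2}\Delta\Delta^{\mathsf T}\Big),
$$

where $\lambda$ is large enough to make the covariance positive definite. Then $\mathbb EY=0$ and $\mathbb E(YY^{\mathsf T})=\eta\lambda I$.

Take $Y$, the square wave $Z$ and the benchmark errors to be independent. The sequence $\varepsilon_i+Z_iY$ is strictly stationary, and its score sequences are mutually uncorrelated at all lags. For each $\tau\in\mathcal J$, it reproduces the alternative with date $\tau$ with probability at least $(1-\eta)/(2n)$. Thus $\alpha\ge(1-\eta)\cdot\text{power}/4$. Let $\eta\downarrow0$. ∎

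### B.6. Proof of Theorem 4.1

(a) By Theorem 3.1, a false flag occurs at some retained scale with probability at most $\sum_a2^{-a-1}\alpha\le\alpha/2$.

Suppose there is no false flag. Then $\tau^*$ lies in the range of every minimum in Step 3, so $\hat e_j\le e_j(\tau^*)$ for all $j$. Each $j\in\mathcal M$ has $\hat e_j\ge2p/(\alpha|\mathcal M|)$. Therefore

$$
\frac{|\mathcal M\setminus\mathcal A|}{|\mathcal M|\vee1}\le\frac\alpha{2p}\sum_{j\notin\mathcal A}e_j(\tau^*).
$$

For $j\notin\mathcal A$, each $F_{j,a}$ is a segment of a stationary sequence. Lemma A.1(b) gives $\mathbb Ee_j(\tau^*)\le1$. Hence the FDR is at most $\alpha/2+\alpha/2$.

(b) Fix $a$. As $n\to\infty$, the bound (3) at scale $a+2$ tends to $0.48\cdot2^{-(a+2)}\alpha$, so that scale is eventually retained. By Theorem 3.2, $(\tau^*,a+2)\in\mathcal F$ with probability tending to one.

For $j\in\mathcal A$, put

$$
\eta_j=\max_{L_a\le i\le n-L_a}\frac{\|D^\varepsilon_{L_a}(i)(\mathbf s_j;\cdot)\|_{\mathcal T}}{\|\Delta(\mathbf s_j;\cdot)\|_{\mathcal T}}.
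$$

The numerator is at most $4/L_a$ times the largest norm of a partial sum of the errors at that site. Doob's inequality gives, uniformly over $j\in\mathcal A$,

$$
\mathbb E\eta_j^2\le\frac{64n\,\mathbb E\|\varepsilon_1(\mathbf s_j;\cdot)\|_{\mathcal T}^2}{L_a^2\|\Delta(\mathbf s_j;\cdot)\|_{\mathcal T}^2}\to0 .
$$

If $|t-\tau^*|<2L_{a+2}\le L_a/2$, the triangle of bandwidth $L_a$ is at least $1/2$ at $t$. Its squares sum to at most $L_a$. On the event $(\tau^*,a+2)\in\mathcal F$, it follows that

$$
\hat e_j\ge\frac1{a(a+1)}\cdot\frac{(L_1+1)(1/2-\eta_j)_+^2}{2L_a+2(2L_1+1)\eta_j^2}.
$$

The right side converges in probability to $2^{a-4}/\{a(a+1)\}$, with deviation probabilities that vanish uniformly in $j\in\mathcal A$.

Take $c>0$ with $|\mathcal A|\ge cp$ for large $n$, and choose $a$ so that this limit exceeds $4/(c\alpha)$. The set $\mathcal A'=\{j\in\mathcal A:\hat e_j\ge4/(c\alpha)\}$ then satisfies $|\mathcal A'|/|\mathcal A|\to1$ in mean. Whenever $|\mathcal A'|\ge|\mathcal A|/2$, the value $q=|\mathcal A'|$ qualifies in Step 4, and $\mathcal A'\subseteq\mathcal M$. ∎

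## Appendix C. Proofs for the lemmas

**Proof of Lemma A.1.** (a) Two $m$-peaks $z<z'\le z+m$ would give both $F_z\ge F_{z'}$ and $F_{z'}>F_z$. So $\{0,\dots,m\}$ contains at most one $m$-peak. By stationarity, all dates have the same probability of being one.

(b) For $0\le l\le m$,

$$
\frac{F_l}{\sum_{|i-l|\le m}F_i}\le\frac{F_l}{\sum_{i=0}^mF_i}.
$$

The right sides sum to at most one, and the left sides have equal expectations. ∎

**Proof of Lemma A.2.** For $w<|m|\le L$,

$$
\|D(\tau+m)Q\|\le\Big(1-\frac{|m|}L\Big)\|D(\tau)Q\|+\frac{|m|}L\rho_\tau(w)<\|D(\tau)Q\|.
$$

The smallest maximizer $z$ on $[\tau-L,\tau+L]$ therefore satisfies $|z-\tau|\le w\le L/2$. Its window of radius $\lfloor L/2\rfloor$ lies inside that interval. ∎

**Proof of Lemma A.3.** Condition on the event that each $r_u$ has color $u$. This event has probability $k^{-k}$. If $f_u(r_u)\ge t_u/(16k^2)$, the conclusion for $u$ holds.

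Otherwise every value of $f_u$ is less than $t_u/(16k^2)$. Its sum $t'$ outside $\{r_1,\dots,r_k\}$ is then at least $t_u/2$. Let $Y$ be the part of that sum with color $u$. We have

$$
\mathbb EY=\frac{t'}k,\qquad\operatorname{var}Y\le\frac{t't_u}{16k^3}.
$$

Chebyshev's inequality gives

$$
\Pr\Big(Y<\frac{t'}{2k}\Big)\le\frac{t_u}{4kt'}\le\frac1{2k}.
$$

Since $t'/(2k)\ge t_u/(16k^2)$, a union bound over $u$ completes the proof. ∎

**Proof of Lemma A.4.** The first identity follows from independence.

For the second bound, write $S_i=\varepsilon_1+\dots+\varepsilon_i$, so that $LD^\varepsilon(i)=S_{i+L}-2S_i+S_{i-L}$. The signal cancels in $\rho_{\tau^*}(w)$. With $\tau=\tau^*$, the term with offset $m$ is at most

$$
\|D^\varepsilon(\tau)\|+\frac{\|S_{\tau+L+m}-S_{\tau+L}\|+2\|S_{\tau+m}-S_\tau\|+\|S_{\tau-L+m}-S_{\tau-L}\|}{|m|}.
$$

The averages $S_m/m$ form a reverse martingale. Doob's inequality gives

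$$
\mathbb E\max_{w<m\le L}\|S_m/m\|^2\le\frac{4v}{w+1}.
$$

Treat the two signs of $m$ separately and apply Minkowski's inequality. Since $w+1\le L$,

$$
\{\mathbb E\rho_{\tau^*}(w)^2\}^{1/2}\le\sqrt{\frac{2v}L}+16\sqrt{\frac v{w+1}}\le18\sqrt{\frac v{w+1}}.
$$

The $U_t$ are i.i.d. and centered, with covariance $\mathcal C$. If $l\ne0$ and $t\ne t'$, the smallest of $t,t',t+l,t'+l$ occurs only once. Hence $\mathbb E\{\langle U_t,U_{t'}\rangle\langle U_{t+l},U_{t'+l}\rangle\}=0$. Each diagonal term equals $v^2$, so $\mathbb E\|\Gamma_l\|^2=v^2/N$. Finally,

$$
\mathbb E\|\Gamma_0-\mathcal C\|^2\le\frac{\mathbb E\|U_1\|^4}N\le\frac{4Kv^2}N .
$$

∎

**Proof of Lemma A.5.** We have $\|\Sigma_r-\Sigma_{r'}\|_F\ge\sqrt p\,|\lambda_r-\lambda_{r'}|$, so $g>0$.

Let $P$ have rank less than $u$, and write $P_{rr'}=\langle P\psi_r,\psi_{r'}\rangle$. By weak separability and the identity $P_{rr}=\sum_{r'}P_{rr'}^2$,

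$$
\begin{aligned}
\|\mathcal C[P,I-P]\|^2&=\sum_{r,r'}\langle\Sigma_r,\Sigma_{r'}\rangle_F\,P_{rr'}\{\mathbb I(r=r')-P_{rr'}\}\\
&=\frac12\sum_{r,r'}P_{rr'}^2\|\Sigma_r-\Sigma_{r'}\|_F^2 .
\end{aligned}
$$

For each $r\le R$, this is at least $g^2\sum_{r'\ne r}P_{rr'}^2=g^2P_{rr}(1-P_{rr})$.

Since $\sum_rP_{rr}\le u-1$, one of the $u$ indices with the largest loadings has $1-P_{rr}\ge1/u$. For that index,

$$
\|P\psi_r\|_{\mathcal T}^2=P_{rr}\le\frac R{g^2}\|\mathcal C[P,I-P]\|^2 .
$$

Consequently,

$$
\delta_u\le|\Delta(I-P)\psi_r|+|\Delta P\psi_r|\le\|\Delta(I-P)\|+\frac{M\sqrt R}g\|\mathcal C[P,I-P]\|.
$$

The right side is at most $\sqrt v+Mv\sqrt R/g$ times the maximum in the definition of $d_u$. Take the infimum over $P$. ∎
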